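# The Sharp Economies-of-Scale Exponent for the Small-Data, Large-Scale Newsvendor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Han, Hu, and Peng (2026) analyze a pretrain-then-finetune pipeline for making many decisions from one observation each. Their benchmark plugs the posterior mean into the decision problem. In their leading example, the newsvendor, that benchmark is generally not optimal. We determine how far their guarantees can be extended to the optimal, or Bayes, order. Suppose the pretraining distribution is within Hellinger distance $\epsilon$ of the truth, and $N$ products with $m$ past demands each are available for finetuning. Over priors with exponential tails, the minimax excess risk is $\min\{\epsilon^2,1/N\}^{\gamma_m+o(1)}$, where $\gamma_m$ is the value of an explicit obstacle problem in the complex plane. It is also the best exponent valid for all sub-Gaussian priors. Deconvolution theory suggests the exponent $m/(m+1)$, and we prove that $\gamma_m$ is strictly smaller for every $m$. With one observation per product, $0.418<\gamma_1<0.491$, so no method attains the rate $N^{-1/2}$. As $m$ grows, $1-\gamma_m\sim 2\log^2 m/(\pi^2m)$.

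## 1. Introduction

A retailer with a long catalog knows little about each product and much about the catalog as a whole. Empirical Bayes methods use this by learning the distribution of demand rates across products. Pretrained models add a second source of information, namely synthetic data drawn from a distribution that the firm finds plausible. A firm investing in either source needs to know how quickly its decisions improve.

Zhang et al. (2026), henceforth ZHHP, study this question for priors with sub-Gaussian tails. Their Theorem 1 bounds the *domain gap* by $\epsilon^2$ up to logarithms, where $\epsilon$ is the Hellinger distance between the true and pretraining marginals. Their Theorem 4 gives an excess-risk rate in $N$ whose exponent increases to $1/2$ with the smoothness of the target mapping. Both results are measured against the posterior mean, and the oracle of Theorem 4 orders as if that mean were the true demand rate.

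A firm that knew the prior would instead order a quantile of the posterior predictive distribution. Even for Gaussian priors, this lowers the cost by a constant whenever shortage and holding costs differ. It is therefore natural to seek the same guarantees against the Bayes order. We find the best guarantees of that kind, over all architectures and training methods.

The either-or structure proposed by ZHHP survives: in the worst case, the better of the two sources determines the rate. The exponents do not survive. Both are replaced by a single number $\gamma_m$, which is below $0.491$ in their setting. Since our benchmark is stronger, this does not contradict their theorems. It marks the limit to which they can be strengthened.

The value of the exponent is the main surprise. The Bayes order depends on the prior smoothed by a fraction $m/(m+1)$ of the observation noise. That smoothed density can be estimated with squared $L^2$ error about $N^{-m/(m+1)}$, and newsvendor cost is locally quadratic, so one expects the same rate for decisions. This expectation is wrong for every $m$. The hard priors have two well-separated product segments, and the loss comes from the rare products observed between them.

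## 2. Literature Review

Two streams of work are relevant. The first concerns small-data, large-scale optimization (Gupta and Rusmevichientong 2021, Gupta and Kallus 2022). Our demand model is that of Mukherjee et al. (2015), who construct asymptotically optimal rules within classes of linear shrinkage predictors. We compete with the Bayes rule of a nonparametric prior.

The second stream is nonparametric empirical Bayes. Posterior means can be learned at nearly parametric rates (Jiang and Zhang 2009, Polyanskiy and Wu 2021). So can posterior means of polynomials (Kang et al. 2026), and suitable pretraining attains such rates (Cannella et al. 2026). Chen and Wu (2026) sharpen the logarithm in the regret–Hellinger inequality for squared error, and our Theorem 2 is the newsvendor counterpart of their inequality. At the other extreme, posterior quantiles of the latent mean admit only logarithmic rates (Xie 2026).

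The closest rates are those of Kim and Sen (2026), in the tradition of supersmooth deconvolution (Butucea and Tsybakov 2008). In our notation, they obtain the minimax exponent $m/(m+1)$ for a Gaussian-smoothed prior in squared $L^2$ loss, and half of it for its posterior in weighted total variation. Those losses do not divide the error by the marginal density. Newsvendor excess risk effectively does, and this changes the exponent. To our knowledge, its minimax exponent has not been determined before.

Several of our tools are borrowed. Subharmonicity is the classical route to Hölder stability of analytic continuation, and Polyanskiy et al. (2017) use related complex analysis for minimax problems. Our construction of entire functions follows the standard use of Hörmander's estimate, as in Demailly (1992). Block et al. (2022) use widely separated components to obtain slow rates for smoothed Wasserstein distances. The margin argument in Appendix B is in the spirit of Audibert and Tsybakov (2007), although here the margin condition holds for every prior.

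## 3. Problem Formulation

Each product has a demand rate $\theta\sim G$. Given $\theta$, the observation $d\sim\mathcal N(\theta,1)$ and the future demand $\xi\sim\mathcal N(\theta,m)$ are independent. After rescaling, this describes an average of $m$ past demands, but we allow any real $m>0$. Example 1 of ZHHP is the case $m=1$. Ordering $x$ costs $\alpha(\xi-x)_++(1-\alpha)(x-\xi)_+$, where $\alpha\in(0,1)$ is fixed.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For a finite signed measure $\mu$, put
$$f_\mu(z)=\int\phi(z-\theta)\,\mu(d\theta),\qquad \Lambda_\mu(y,x)=\int\Big[\Phi\Big(\frac{x-\theta}{\sqrt m}\Big)-\alpha\Big]\phi(y-\theta)\,\mu(d\theta).$$
The function $f_\mu$ is entire, and $f_G$ is the marginal density of $d$. Given $d=y$, the expected cost has derivative $\Lambda_G(y,x)/f_G(y)$ in $x$. The *Bayes order* $x_G(y)$ is therefore the unique zero of the increasing function $\Lambda_G(y,\cdot)$. The excess risk of a rule $\hat x$ on a fresh product is
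$$\mathcal R_G(\hat x)=\iint\big[\operatorname{sgn}(\hat x(y)-x)\,\Lambda_G(y,x)\big]_+\,dx\,dy. \tag{1}$$

**Example 1 (The Two Oracles).** If $G=\mathcal N(0,1)$, then $x_G(y)=y/2+\sqrt{m+1/2}\,\Phi^{-1}(\alpha)$. The oracle of ZHHP orders $y/2+\sqrt m\,\Phi^{-1}(\alpha)$, which has positive excess risk when $\alpha\ne1/2$.

We write $H^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2$ and fix $K>0$. Our class of priors is
$$\mathcal G_K=\Big\{G:\int e^{|\theta|/K}\,G(d\theta)\le2\Big\}.$$
Assumption 2 of ZHHP requires a density bounded by $c_2e^{-c_3\theta^2}$ for $|\theta|>c_1$. We call such priors *sub-Gaussian*. Each lies in some $\mathcal G_K$, and all our lower bounds use sub-Gaussian priors.

A procedure knows the pretraining prior $G^{\rm pre}$ and observes $d_1,\dots,d_N$ drawn independently from $f_G$. The best guarantee available from pretraining accuracy $\epsilon$ and scale $N$ is
$$\mathfrak R(N,\epsilon)=\sup_{G^{\rm pre}\in\mathcal G_K}\ \inf_{\hat x}\ \sup_{G\in\mathcal G_K:\ H(f_G,f_{G^{\rm pre}})\le\epsilon}\mathbb E\,\mathcal R_G(\hat x).$$

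## 4. A Pretrain-Then-Finetune Rule for the Bayes Order

### 4.1. Preliminary: An Obstacle Problem

For $L\ge0$, let $\psi_L(y)=\frac12(L-|y|)_+^2$.

**Definition 1 (Exponent).** Let $\mathcal U_L$ be the set of subharmonic functions $u$ on $\mathbb C$ such that, for all real $y$ and $t$,
$$u(y+it)\le\frac{t^2}2-\psi_L(y),\qquad u(y)\le-\frac12-\frac12\psi_L(y). \tag{2}$$
Define
$$\gamma_m=\inf_{L\ge0,\ t\in\mathbb R,\ u\in\mathcal U_L}J(L,t,u),\qquad J(L,t,u)=(1+m)t^2-\frac{L^2}2-2u(it).$$

### 4.2. The Rule

We idealize the pretrained model as the rule $x_{G^{\rm pre}}$. For label-free finetuning, let $\hat G$ maximize $\sum_i\log f_{G'}(d_i)$ over all priors $G'$. The large-deviation inequality of Zhang (2009, Theorem 1) gives a constant $C=C(K)$ such that, with $r_N=(\log N)^C/\sqrt N$ and $N$ large,
$$\sup_{G\in\mathcal G_K}\mathbb P\big(H(f_{\hat G},f_G)>r_N\big)\le1/N. \tag{3}$$
Our rule $\hat x_{\rm PF}$ keeps $x_{G^{\rm pre}}$ if $H(f_{\hat G},f_{G^{\rm pre}})\le2r_N$, and switches to $x_{\hat G}$ otherwise. It does not need to know $\epsilon$.

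## 5. Theoretical Guarantees and Their Limits

All proofs are in the appendix.

### 5.1. High-Level Insights: Why Segmented Catalogs Are Hard

We first explain Definition 1 informally. Measure lengths in units of $\sqrt{\log N}$, and suppose the prior has almost no mass on $(-L,L)$. Its marginal density is then about $N^{-\psi_L}$. Write the difference of two candidate marginals as $N^{u}$ in modulus.

The first constraint in (2) says that this difference is a Gaussian mixture dominated by the prior. The second says that $N$ observations cannot detect it. At the center of the valley, the error in $\Lambda_G$ is about $\max_tN^{u(it)-(1+m)t^2/2}$. Squaring and dividing by the marginal density gives $N^{-J}$.

With no valley, $L=0$, the infimum of $J$ is the deconvolution exponent $m/(m+1)$. A narrow valley reduces the exponent by $L^2/2$ through the marginal density, while its extra constraints cost only $o(L^2)$. Hence a valley always makes the problem harder.

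**Theorem 1 (Size of the Exponent).**

(i) *For every $m>0$, $\ \dfrac m{2m+1}\le\gamma_m<\dfrac m{m+1}$.*

(ii) *$0.418<\gamma_1<0.491$.*

(iii) *As $m\to\infty$, $\ 1-\gamma_m=\Big(\dfrac2{\pi^2}+o(1)\Big)\dfrac{\log^2m}m$.*

By part (iii), the distance from the parametric exponent exceeds the predicted $1/(m+1)$ by an unbounded factor.

### 5.2. Pretraining Error Analysis

**Theorem 2 (Decision Domain Gap).**

(i) *There are $C,\epsilon_0>0$, depending only on $(m,\alpha,K)$, with the following property. If $G\in\mathcal G_K$, $G'$ is any prior, and $H(f_G,f_{G'})\le\epsilon\le\epsilon_0$, then*
$$\mathcal R_G(x_{G'})\le C\epsilon^{2\gamma_m}\log^7(1/\epsilon).$$

(ii) *For every $\delta>0$ and all small $\epsilon$, there are sub-Gaussian $G,G'\in\mathcal G_K$ with $H(f_G,f_{G'})\le\epsilon$ and $\mathcal R_G(x_{G'})\ge\epsilon^{2\gamma_m+\delta}$. Their tail constants do not depend on $\epsilon$.*

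Part (i) needs no lower bound on the predictive density at the optimal order. Part (ii) follows from a stronger statement: arbitrarily close to any compactly supported prior, there are two priors that no single rule serves well.

**Proposition 1 (Hard Pairs).** *For every $\delta>0$ there is $c\in(0,1/2)$ such that the following holds for every compactly supported prior $B$ and all sufficiently small $\epsilon$. There are functions $0\le r_\pm(\theta)\le\epsilon^ce^{-c\theta^2}$ such that the priors $G_\pm\propto B+r_\pm(\theta)\,d\theta$ satisfy $H(f_{G_+},f_{G_-})\le\epsilon$ and*
$$\mathcal R_{G_+}(\hat x)+\mathcal R_{G_-}(\hat x)\ge\epsilon^{2\gamma_m+\delta}\quad\text{for every rule }\hat x.$$

### 5.3. From the Domain Gap to Economies of Scale

**Theorem 3 (Minimax Excess Risk).**

(i) *For large $N$ and all $G,G^{\rm pre}\in\mathcal G_K$, with $C=C(m,\alpha,K)$,*
$$\mathbb E\,\mathcal R_G(\hat x_{\rm PF})\le(\log N)^C\Big[\min\big\{H^2(f_G,f_{G^{\rm pre}}),\,N^{-1}\big\}^{\gamma_m}+N^{-1}\Big].$$

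(ii) *As $\min\{\epsilon^2,1/N\}\to0$,*
$$\mathfrak R(N,\epsilon)=\min\{\epsilon^2,1/N\}^{\gamma_m+o(1)}.$$

(iii) *For every $\delta>0$ and every sequence of procedures $\hat x_N$, there is a single sub-Gaussian prior $G$ with*
$$\limsup_{N\to\infty}N^{\gamma_m+\delta}\,\mathbb E\,\mathcal R_G(\hat x_N)=\infty.$$

By part (ii), pretraining to accuracy $\epsilon$ is worth about $\epsilon^{-2}$ real products, and combining the two sources does not improve the worst-case exponent. By part (iii), the exponent cannot be improved even if the constants may depend on the prior. In particular, when $m=1$, every procedure has excess risk above $N^{-0.491}$ infinitely often under some fixed prior satisfying the tail assumption of ZHHP.

## 6. Conclusion

Against the optimal newsvendor order, one exponent governs the value of both pretraining accuracy and catalog size, and it is strictly below the deconvolution exponent. We characterize it exactly by a variational problem, but we have no closed form for finite $m$. The sub-Gaussian constant $c_3$ of our hard priors decreases with $\delta$, so the exponent for a prescribed $c_3$, which is at least $\gamma_m$, remains open.

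## Appendix A. Proof of Theorem 1

We use the gluing lemma (Ransford 1995, Theorem 2.4.5). Suppose $u_0$ is subharmonic on $\mathbb C$, $v$ is subharmonic on an open set $V$, and $\limsup v\le u_0$ at each finite boundary point of $V$. Then the function equal to $\max(u_0,v)$ on $V$ and to $u_0$ elsewhere is subharmonic.

Write $z=y+it$. The function
$$Q(z)=\frac{t^2}2-\psi_L(y)=\sup_{|\theta|\ge L}\Big\{-\frac12\operatorname{Re}(z-\theta)^2\Big\}$$
is continuous and subharmonic. For $L\le\sqrt2$, the function $u_0=(Q-1)/2$ belongs to $\mathcal U_L$ and meets the second constraint in (2) with equality. Since $\mathcal U_L$ is invariant under $z\mapsto\bar z$, we may take $t\ge0$ in $J$.

**Step 1: Basic lower bounds.** The first constraint gives
$$J\ge mt^2+L^2/2. \tag{4}$$
On the strip $0\le t\le1$, $u$ is bounded above, so the maximum principle gives $u\le t-1/2$. For $t\ge1$ we have $u\le t^2/2$. Hence
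$$J\ge mt^2+(1-t)_+^2-\frac{L^2}2\ge\frac m{m+1}-\frac{L^2}2. \tag{5}$$
Averaging (4) with the first inequality in (5) gives $J\ge mt^2+\frac12(1-t)_+^2\ge m/(2m+1)$.

**Step 2: Upper bounds.** Take $0<L\le1/2$ and $c>0$ such that
$$r^2+2c\log\frac{2-r}r\ge L^2\qquad(0<r\le L). \tag{6}$$
Let $\Pi\ge0$ be the Poisson integral of $\psi_L/2$ in the upper half-plane, and set
$$v(z)=t-\frac12-c\log\frac{|z+i|}{|z-i|}-\Pi(z).$$
This function is subharmonic there and has boundary values $u_0$.

With $r=|z-i|$, we have $\psi_L(y)-\frac12(1-t)^2\le\frac12(L^2-r^2)_+$ and $|z+i|\ge\max(r,2-r)$. So (6) gives $v\le Q$, and gluing $v$ to $u_0$ yields an element of $\mathcal U_L$. Since $\int\psi_L=L^3/3$, we have $\Pi(it)\le L^3/(6\pi t)$. Therefore, for $0<t<1$,
$$\gamma_m\le mt^2+(1-t)^2-\frac{L^2}2+2c\log\frac{1+t}{1-t}+\frac{L^3}{3\pi t}. \tag{7}$$
The choice $c=L^2/(2\log(1/L))$ satisfies (6). With $t=1/(m+1)$, the right side of (7) is $m/(m+1)-L^2/2+o(L^2)$ as $L\to0$. This completes part (i).

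For $m=1$, take $L=0.35$ and $c=0.02$. The left side of (6) has second derivative at least $2$ on $(0,1)$. At $r=0.15$ its value exceeds $0.1229$ and its slope lies in $(0,0.012)$. Its minimum thus exceeds $0.1229-0.012^2/4>L^2$. With $t=0.48$, (7) gives
$$\gamma_1\le0.5008-0.06125+0.04184+0.00948<0.491.$$

**Step 3: The lower bound for $m=1$.** If $t=0$ or $t\ge1$, then (2) gives $J\ge1$. Fix $0<t<1$. The function $w(z)=2\operatorname{Im}z-1-2u(z)$ is superharmonic and nonnegative on the strip of Step 1. Moreover, $w(is)\ge L^2-(1-s)^2$ and $J=t^2+(1-t)^2-L^2/2+w(it)$.

Let $k=\sqrt2\tan(\pi t/2)$, and remove from the strip the slit $\{is:\tan(\pi s/2)\ge k\}$. A branch of
$$X(z)=\sqrt{1+k^2\coth^2(\pi z/2)}$$
maps the remaining domain conformally onto the upper half-plane. It sends $it$ to $i$ and the two sides of the slit to $(-1,1)$. Under harmonic measure at $it$, $X$ is therefore standard Cauchy. The slit has measure $1/2$, and $\mathbb E[1-X^2\mid|X|<1]=2-4/\pi$.

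On the slit, $1-s=\frac2\pi\arctan(\sqrt{1-X^2}/k)$. The map $a\mapsto\arctan^2\sqrt a$ is concave, so Jensen's inequality gives
$$w(it)\ge\frac{L^2-\beta(t)^2}2,\qquad\beta(t)=\frac2\pi\arctan\Big(\sqrt{1-2/\pi}\,\cot\frac{\pi t}2\Big).$$
Thus $J\ge t^2+(1-t)^2-\beta(t)^2/2$.

Differentiation shows that $\beta$ is decreasing and convex. Also $\beta(0+)=1$, $\beta(1/3)<0.514$, and $\beta(1/2)<0.346$. Hence
$$\beta(t)\le\max\{1-1.45t,\ 0.85-t,\ 0.35\}.$$
The three resulting quadratics in $t$ have minima above $0.420$, $0.4183$, and $0.438$. This completes part (ii).

**Step 4: Large $m$.** The function
$$h_r(z)=\frac2\pi\Big[t\log\frac r{|z|}+y\arctan\frac yt\Big]$$
is harmonic for $t>0$ and has boundary values $|y|$. On the arc $|z|=r$ it lies in $[0,|y|]$.

Only triples with $J<1$ matter, so by (4) we may assume $L<\sqrt2$ and $0<t<1$. On the real line, $2u\le-1-L^2/2+L|y|$. On the unit arc, $2u\le1$. That arc has harmonic measure $\frac4\pi\arctan t$ at $it$ in the upper half-disc. Hence $2u(it)\le-1-L^2/2+Lh_1(it)+\frac{12}{\pi}\arctan t$, and
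$$1-J\le\frac{2\sqrt2}\pi\,t\log\frac1t+4t-mt^2.$$

Conversely, fix $0<L<\sqrt2$ and a small $r<L$. The function $v=u_0+\frac L2(h_r-|y|)$ is harmonic in the upper half-disc of radius $r$ and is at most $u_0$ on its boundary. It also satisfies $v-u_0\le r\le\frac12(1-L^2/2)\le Q-u_0$. Gluing gives $u\in\mathcal U_L$ with
$$1-J\ge\frac{2L}\pi\,t\log\frac rt-\Big(m+\frac12\Big)t^2\qquad(0<t<r).$$

For fixed $a>0$ and $b\in\mathbb R$, the maximum of $at\log(1/t)+bt-mt^2$ is $(1+o(1))a^2\log^2m/(4m)$, attained at $t\sim a\log m/(2m)$. Applying this to both bounds and letting $L\uparrow\sqrt2$ proves part (iii). ∎

## Appendix B. Proof of Theorem 2(i)

From now on $\gamma=\gamma_m$ and $n=\log(1/\epsilon^2)\ge1$. For every finite signed $\mu$, a Gaussian integral gives
$$\int e^{z(x-y)}\,\partial_x\Lambda_\mu(y,x)\,dx=e^{(1+m)z^2/2}f_\mu(y+z),\qquad z\in\mathbb C. \tag{8}$$
Fourier inversion then gives, for every real $s$,
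$$|\partial_x\Lambda_\mu(y,x)|\le e^{-s(x-y)}\int e^{(1+m)(s^2-t^2)/2}\,|f_\mu(y+s+it)|\,dt. \tag{9}$$

Put $\nu=G-G'$, $D=f_\nu$, $\bar G=(G+G')/2$, and $\bar f=f_{\bar G}$. Then
$$|D(y+it)|\le2e^{t^2/2}\bar f(y),\qquad\int D^2/\bar f\le8\epsilon^2. \tag{10}$$

**Lemma 1 (Continuation).** *For all real $y$ and $t$,*
$$|D(y+it)|\le Cn^{1/4}\epsilon^\gamma e^{(1+m)t^2/2}\sqrt{\bar f(y)}.$$

*Proof.* Since $\gamma\le1$, (10) settles the cases $\bar f(y)\le e^{-n}$ and $mt^2\ge n$. We may also assume $D\not\equiv0$.

Write $\bar f=\phi(q)$ with $q\ge0$. Under the posterior of $\bar G$, Jensen's inequality gives
$$\frac1{\bar f(y)}=\mathbb E\Big[\frac1{\phi(y-\theta)}\Bigm|y\Big]\ge\frac1{\phi(\bar f'(y)/\bar f(y))},$$
as in Jiang and Zhang (2009). Thus $|(q^2/2)'|\le q$, so $q$ is 1-Lipschitz.

Fix $y_0$ with $\bar f(y_0)>e^{-n}$, so that $q(y_0)\le\sqrt{2n}$. Set $\rho=n^{-1/2}$ and $\ell=(q(y_0)-\rho)_+$. Then $e^{-\ell^2/2}\le C\bar f(y_0)$, and $\bar f(y_0+y+s)\le e^{-\psi_\ell(y)}$ whenever $|s|\le\rho$. Define
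$$I(z)=\frac18\int_{-\rho}^\rho|D(y_0+z+s)|^2\,ds.$$
This is the squared norm of a holomorphic $L^2$-valued map, so $\log I$ is subharmonic. By (10),
$$I(y+it)\le e^{t^2-2\psi_\ell(y)},\qquad I(y)\le e^{-n-\psi_\ell(y)}.$$
Hence $\frac1{2n}\log I(\sqrt n\,z)$ belongs to $\mathcal U_{\ell/\sqrt n}$. Definition 1 now gives $I(it)\le e^{(1+m)t^2-\ell^2/2-\gamma n}$ for every real $t$.

The mean value inequality on a disc of radius $\rho$ gives $|D(y_0+it)|^2\le C\rho^{-1}\sup_{|t'-t|\le\rho}I(it')$. Since $\rho|t|\le C$ when $mt^2<n$, the lemma follows. ∎

**Lemma 2 (Universal Margin Condition).** *For any prior, let $P(y,x)=\mathbb P(\xi\le x\mid d=y)$. For $R\ge1$ and $\delta>0$, the set $\{|P-\alpha|\le\delta\}\cap[-R,R]^2$ has area at most $CR^2\delta$, where $C=C(m,\alpha)$.*

*Proof.* Let $V=\Phi((x-\theta)/\sqrt m)$, and take moments under the posterior. Since $\Phi(1-\Phi)\le2\phi$, we have $\partial_xP\ge\mathbb E[V(1-V)]/(2\sqrt m)$. With an independent copy $(\theta',V')$,
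$$-\partial_yP=-\operatorname{Cov}(\theta,V)=\tfrac12\mathbb E\big[|\theta-\theta'|\,|V-V'|\big]\ge\sqrt m\operatorname{Var}V.$$
Because $P(1-P)=\mathbb E[V(1-V)]+\operatorname{Var}V$, it follows that
$$(\partial_x-\partial_y)\log\frac P{1-P}\ge\min\Big\{\sqrt m,\frac1{2\sqrt m}\Big\}.$$
If $\delta\le\frac12\min(\alpha,1-\alpha)$, the set therefore meets each line $x+y=\text{const}$ in length at most $C\delta$. For larger $\delta$, bound its area by $4R^2$. ∎

*Proof of Theorem 2(i).* Choose $K'=K'(K)$ with $\mathbb P_G(|d|>K')\le1/8$. For small $\epsilon_0$, also $\mathbb P_{G'}(|d|>K')\le1/4$. Both priors then put mass at least $1/2$ on $[-K',K']$. Under either one, the posterior probability of $|\theta-y|>r$ is at most $2\phi(r)/\phi(|y|+K')$. Consequently,
$$|x_G(y)|,\ |x_{G'}(y)|\le2|y|+C. \tag{11}$$

Since $|\Lambda_G|\le f_G$ and $f_G$ has exponential tails, the part of (1) outside a square $[-R,R]^2$ with $R=Cn$ is at most $C\epsilon^2$. Inside the square, the part where $\bar f(y)\le e^{-n}$ is at most $Cn^2\epsilon^2$.

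Consider the remaining points. Apply (9) with $s=0$, using Lemma 1 for $mt^2\le n$ and (10) otherwise. This gives $|\partial_x\Lambda_\nu|\le Cn^{3/4}\epsilon^\gamma\sqrt{\bar f(y)}$. At $x_0=y-(1+\sqrt m)\sqrt{2n}$, every $\theta$ satisfies $\Phi((x_0-\theta)/\sqrt m)\,\phi(y-\theta)\le e^{-n}$. So $|\Lambda_\nu(y,x_0)|\le|D(y)|+2e^{-n}$. Integrating from $x_0$ yields
$$|\Lambda_\nu(y,x)|\le A\sqrt{\bar f(y)},\qquad A=Cn^{7/4}\epsilon^\gamma.$$

With $\hat x=x_{G'}$, the integrand in (1) is nonzero only where $\Lambda_G$ and $\Lambda_{G'}$ have opposite signs. At such points both $|\Lambda_G|$ and $|\Lambda_{\bar G}|$ are at most $|\Lambda_\nu|$. The integrand is therefore at most $A\sqrt{\bar f}$, and the function $P$ of the prior $\bar G$ satisfies $|P-\alpha|\le A/\sqrt{\bar f}$.

Split the range of $\bar f$ into $O(n)$ dyadic levels. By Lemma 2, each level contributes at most $CR^2A^2$. The total is at most $Cn^{13/2}\epsilon^{2\gamma}$. ∎

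## Appendix C. Proof of Proposition 1

Fix a small $\eta>0$. Constants $C$ and $C_0$ depend only on $m$, and constants $C_\eta$ may also depend on $\eta$. The $O(\sqrt n)$ terms and the meaning of "large $n$" may depend on $\eta$, $\alpha$, and $B$ as well.

Choose $(L,t_0,u)$ with $J(L,t_0,u)\le\gamma+\eta$. Put $L_0^2=m/(m+1)-\gamma$, which is positive by Theorem 1. For small $\eta$, (4) and (5) give $L_0^2\le L^2<2$ and $mt_0^2<1$. Set
$$\ell=L\sqrt n,\qquad T=t_0\sqrt n,\qquad S=e^{-\gamma n/2-\ell^2/4}.$$

**Step 1: An entire function.** We show that for large $n$ there is an entire function $D$, real on $\mathbb R$, such that
$$|D(y+it)|\le\exp\big(\tfrac12t^2-\psi_\ell(y)-\tfrac\eta4(y^2+t^2)\big), \tag{12}$$
$$|D(y)|\le\exp\big(-\tfrac n2-\tfrac12\psi_\ell(y)-\tfrac\eta4y^2\big), \tag{13}$$
$$|D(y+it)|\le S\exp\big(\tfrac{1+m}2t^2+\tfrac12\ell|y|-\tfrac\eta4t^2\big), \tag{14}$$
$$|D(iT)|\ge S\exp\big(\tfrac{1+m}2T^2-C_0\eta n\big). \tag{15}$$

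For real $y$, the translate $u(\cdot+y)$ belongs to $\mathcal U_{(L-|y|)_+}$. Hence, for every $m'>0$,
$$2u(y+it)\le(1+m')t^2-\psi_L(y)-\gamma_{m'}. \tag{16}$$
Let $u^r(z)=\sup_{|\zeta-z|\le2r}u(\zeta)$. For sufficiently small $r$,
$$\begin{aligned}
u^r(y+it)&\le(1+\eta)\tfrac12t^2-\psi_L(y)+\eta,\\
u^r(y)&\le-\tfrac12-\tfrac12\psi_L(y)+\eta,\\
u^r(y+it)&\le(1+\eta)\tfrac{1+m}2t^2-\tfrac12\psi_L(y)-\tfrac\gamma2+\eta.
\end{aligned} \tag{17}$$
The first line follows from (2), and the third from (16) with $m'=m$. The second follows from (16) with a large $m'$, since $\gamma_{m'}\to1$ by Theorem 1(iii).

Let $\tilde u\ge u$ be the smooth subharmonic function obtained by convolving $u$ with a radial mollifier of radius $r$. Put $z_0=it_0$ and $n'=(1-4\eta)n$. Fix a smooth compactly supported $\chi$ that equals $1$ near $z_0$ and is supported where $\tilde u\ge u(z_0)-\eta$.

Hörmander's estimate (Hörmander 1990, Theorem 4.4.2) states the following. If $\varphi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-\varphi}<\infty$, then $\bar\partial v=g$ has a solution with
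$$\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi}.$$
Apply it with $\varphi=2n'\tilde u$ and $g=\bar\partial\chi/(z-z_0)$. Then $F=\chi-(z-z_0)v$ is entire. As $v$ is holomorphic near $z_0$, we have $F(z_0)=1$. Moreover,
$$\int|F|^2e^{-2n'\tilde u}(1+|z|^2)^{-3}\le C_\eta e^{-2n'(u(z_0)-\eta)}.$$
The mean value inequality on discs of radius $r$ gives
$$|F(z)|\le C_\eta(1+|z|)^3e^{n'(u^r(z)-u(z_0)+\eta)}.$$

Define $D(\sqrt n\,z)=F(z)\exp\big(n'u(z_0)-\eta nz^2-7\eta n\big)$. For large $n$ we have $C_\eta(1+|z|)^3\le e^{\eta n(1+|z|^2/4)}$, so
$$\tfrac1n\log|D(\sqrt n\,z)|\le(1-4\eta)u^r(z)+\tfrac54\eta t^2-\tfrac34\eta y^2-5\eta.$$
Now (17), together with $\psi_L\le1$ and $\psi_\ell(y)\ge\ell^2/2-\ell|y|$, gives (12)–(14). The bound (15) follows from $F(z_0)=1$, $u(z_0)\le1/(2m)$, and $J\le\gamma+\eta$.

Finally, both $(D(z)+\overline{D(\bar z)})/2$ and $(D(z)-\overline{D(\bar z)})/(2i)$ are real on $\mathbb R$ and satisfy (12)–(14). One of them satisfies (15) with a larger $C_0$. We replace $D$ by that one.

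**Step 2: A signed mixing density.** Define
$$\nu(\theta)=\frac1{\sqrt{2\pi}}\int D(s+it)\,e^{(s+it-\theta)^2/2}\,dt.$$
By (12) and Cauchy's theorem, the integral does not depend on $s\in\mathbb R$. Taking $s=\theta$ and $s=0$ gives
$$|\nu(\theta)|\le C_\eta\min\big\{e^{-\eta\theta^2/4},\ e^{(\theta^2-\ell^2)/2}\big\}. \tag{18}$$
Let $Z$ and $Z'$ be independent standard normals. The choice $s=\theta$ shows that $\nu(\theta)=\mathbb E D(\theta+iZ)$, which is real. By the mean value property, $f_\nu(y)=\mathbb ED(y+Z'+iZ)=D(y)$, where (12) ensures absolute convergence.

**Step 3: The perturbation changes the marginal cost.** Let $\Omega=\{|y|\le1,\ |x|\le\frac34\ell+1\}$. We claim that
$$\iint_\Omega\Lambda_\nu^2\ge S^2e^{-5C_0\eta n}. \tag{19}$$
Apply (9) and (14) with $s=\operatorname{sgn}(x)\,\ell/(4(1+m))$. For $|y|\le1$, this gives
$$\int_{|x|\ge3\ell/4}|\partial_x\Lambda_\nu(y,x)|\,dx\le S\exp\Big(-\frac{\ell^2}{32(1+m)}+O(\sqrt n)\Big). \tag{20}$$
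By (14) and Cauchy's estimate, $|D'(y+iT)|\le Se^{(1+m)T^2/2+O(\sqrt n)}$ for $|y|\le1$. So for $|y|\le e^{-2C_0\eta n}$, (15) and (8) give
$$\Big|\int e^{iTx}\,\partial_x\Lambda_\nu(y,x)\,dx\Big|\ge\tfrac12Se^{-C_0\eta n}.$$

Take $\eta$ so small that $C_0\eta<L_0^2/(32(1+m))$, which makes (20) negligible. Insert a piecewise linear cutoff that equals $1$ for $|x|\le\frac34\ell$ and $0$ for $|x|\ge\frac34\ell+1$. Integration by parts gives
$$(1+|T|)\int_{|x|\le3\ell/4+1}|\Lambda_\nu(y,x)|\,dx\ge\tfrac14Se^{-C_0\eta n}.$$
The Cauchy–Schwarz inequality and integration over $|y|\le e^{-2C_0\eta n}$ prove (19).

**Step 4: The priors.** Put $a=3\eta n$, $\kappa=e^{-3a}$, and $M=\sqrt{\ell^2+4a}$. For small $\eta$ we have $M^2\le3n$. Let $B_M$ be $B$ translated by $-M$, let $U$ be uniform on $[\ell,\ell+1]$, and let $w(\theta)=e^{-\eta\theta^2/4}\mathbf 1\{|\theta|\ge\ell\}$. For $\lambda\in[0,1]$, set
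$$\mu_\lambda=B_M+\lambda e^{-a}U+\kappa(|\nu|+w).$$
The measures $\mu_\lambda\pm\kappa\nu$ are positive, with masses in $[1,2]$. Let $G_\pm$ be their normalizations, translated by $M$. Translation affects neither Hellinger distances nor attainable risks, so we keep working in the centered coordinates.

To check the tails, put $\theta'=\theta+M$. Then $\theta^2\ge\theta'^2/2-M^2$, and $0\le\theta'\le4\sqrt n$ on the support of $U$. By (18), the density added to $B$ is at most $2e^{-\eta n}e^{-\eta\theta'^2/8}$. This gives the bound on $r_\pm$ with $c=\eta/8$.

Next, integrate $w$ over the unit interval that starts at the point of its support nearest to $y$ and extends away from the origin. For large $n$, this gives
$$f_w(y)\ge\exp\big(-\psi_\ell(y)-\tfrac\eta3y^2-\eta n\big).$$
With (13), we obtain
$$\int\Big(\sqrt{f_{\mu_\lambda}+\kappa D}-\sqrt{f_{\mu_\lambda}-\kappa D}\Big)^2\le2\kappa\int\frac{D^2}{f_w}\le C_\eta e^{-n-8\eta n}\le\epsilon^2.$$
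Normalization projects the two square roots onto the unit ball of $L^2$, which cannot increase their distance. Hence $H(f_{G_+},f_{G_-})\le\epsilon$ for every $\lambda$.

**Step 5: Choosing $\lambda$.** By (1), every rule satisfies
$$\mathcal R_{G_+}(\hat x)+\mathcal R_{G_-}(\hat x)\ge\frac12\iint_\Omega\big(\kappa|\Lambda_\nu|-|\Lambda_{\mu_\lambda}|\big)_+. \tag{21}$$
For $(y,x)\in\Omega$, the support of $B_M$ lies far to the left of $x$, and the support of $U$ lies far to the right. Uniformly on $\Omega$, therefore,
$$\Lambda_{B_M}=e^{-\ell^2/2-2a+O(\sqrt n)},\qquad e^{-a}\Lambda_U=-e^{-\ell^2/2-a+O(\sqrt n)}.$$
By (18), both $\kappa|\Lambda_\nu|$ and $\kappa|\Lambda_{|\nu|+w}|$ are at most $\kappa f_{|\nu|+w}(y)\le e^{-\ell^2/2-3a+O(\sqrt n)}$.

As $\lambda$ runs from $0$ to $1$, the affine function $\lambda\mapsto\Lambda_{\mu_\lambda}(y,x)$ thus passes from above $\kappa|\Lambda_\nu|$ to below $-\kappa|\Lambda_\nu|$. Its slope is at most $e^{-\ell^2/2}$ in absolute value. Hence
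$$\int_0^1\big(\kappa|\Lambda_\nu|-|\Lambda_{\mu_\lambda}|\big)_+\,d\lambda\ge\kappa^2e^{\ell^2/2}\Lambda_\nu^2.$$
By (19), some $\lambda$ makes the right side of (21) at least $\frac12e^{-\gamma n-(18+5C_0)\eta n}$. This exceeds $\epsilon^{2\gamma+\delta}$ when $\eta$ is small and $n$ is large. ∎

## Appendix D. Proofs of Theorems 2(ii) and 3

**Theorem 2(ii).** Apply Proposition 1 with $B$ uniform on $[-K/2,K/2]$. Since $e^{1/2}<2$, both $G_\pm$ lie in $\mathcal G_K$ for small $\epsilon$. They are sub-Gaussian with $(c_1,c_2,c_3)=(K,1,c)$. Take $G=G_+$, $G'=G_-$, and $\hat x=x_{G_-}$. ∎

**Theorem 3(i).** Let $H_0=H(f_G,f_{G^{\rm pre}})$. Outside the event in (3), the selected marginal is within $3\min(H_0,r_N)$ of $f_G$. Apply Theorem 2(i) with $\epsilon$ equal to the larger of this number and $N^{-1/(2\gamma)}$.

On the event in (3), the excess risk is at most $C+\max_i|d_i|$. This follows from (11) and the fact that $\hat G$ is supported in the range of the data. By the exponential tails of $f_G$, this event contributes $O(\log N/N)$. ∎

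**Theorem 3(ii).** For the upper bound, use $x_{G^{\rm pre}}$ and Theorem 2(i) if $\epsilon^2\le1/N$, and use part (i) otherwise.

For the lower bound, take the pair from the proof of Theorem 2(ii) at accuracy $\epsilon_1=\min\{\epsilon,(8N)^{-1/2}\}$, and let $G^{\rm pre}=G_-$. The two laws of the sample have squared Hellinger distance at most $1/8$, hence total variation distance at most $1/2$. Integrating the inequality of Proposition 1 against the minimum of the two laws gives, for every procedure,
$$\mathbb E_{G_+}\mathcal R_{G_+}(\hat x)+\mathbb E_{G_-}\mathcal R_{G_-}(\hat x)\ge\tfrac12\epsilon_1^{2\gamma+\delta}. \tag{22}$$
Since $\delta>0$ is arbitrary, the claim follows. ∎

**Theorem 3(iii).** Take $c$ from Proposition 1, and let $\mathcal K$ be the set of probability densities $g\le e^{-c\theta^2}$. This is a nonempty closed subset of $L^1$. If the claim fails, $\mathcal K$ is the union over $j\in\mathbb N$ of the sets
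$$\mathcal K_j=\big\{g\in\mathcal K:\ \mathbb E_g\mathcal R_g(\hat x_N)\le jN^{-\gamma-\delta}\text{ for all }N\ge j\big\}.$$
Convergence of $g$ in $L^1$ implies pointwise convergence of $f_g$ and $\Lambda_g$. By (1) and Fatou's lemma, each $\mathcal K_j$ is closed. By Baire's theorem, some $\mathcal K_j$ has nonempty interior in $\mathcal K$.

Compactly supported densities with $\sup_\theta g(\theta)e^{c\theta^2}<1$ are dense in $\mathcal K$. To see this, mix in a little of the uniform density on $[-1,1]$, then truncate and renormalize. Choose such a density $B$ in the interior of $\mathcal K_j$.

For large $N$, the pair of Proposition 1 at accuracy $(8N)^{-1/2}$ lies in $\mathcal K$, and it converges to $B$ in $L^1$. Both members therefore eventually lie in $\mathcal K_j$. The argument for (22) gives $2jN^{-\gamma-\delta}\ge\frac12(8N)^{-\gamma-\delta/2}$, which is false for large $N$. ∎
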